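# Threshold Triggered Updates with Feature Partitioned Data: A Factor of Two and a Critical Growth Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—When data is partitioned by features, every exact gradient costs a round of communication. Zhang, Geng, Xu and Lai proposed to reuse a gradient in proximal gradient descent until the iterate has drifted farther than a threshold. We ask how much the best thresholds can save. We consider an $L$-smooth strongly convex loss with condition number $\kappa$, a convex penalty, step size $1/L$ and relative accuracy $\delta$. As $\kappa\to\infty$ and $\delta\to0$, the best nonincreasing thresholds need $(\frac12+o(1))\kappa\ln(1/\delta)$ exact gradients in the worst case, half of the cost without reuse. The lower bound holds for all deterministic adaptive rules, even if the threshold may grow by a factor $1+o(1/\ln\kappa)$ per iteration. This growth scale is critical. For problems without a penalty and large $\kappa$, growth by a factor $1+O(1/\ln\kappa)$ suffices to reduce the cost to $\kappa^{0.97}\ln(1/\delta)$.**

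***Index Terms*—Distributed learning, Feature partitioned data, Event triggered communication, Lower bounds**

## I. Introduction

In the feature partition scenario, each machine stores some columns of the data matrix. Computing a gradient then requires an exchange of vectors whose length is the sample size [1], [2]. Zhang, Geng, Xu and Lai [1] reduce this traffic by keeping the last exact gradient until the iterate is more than $\epsilon_k$ away from the point where it was computed. They recommend diminishing thresholds and observe a saving of about one half on synthesized data. Their analysis, however, guarantees no saving over computing every gradient.

Related triggers are used in the sample partition scenario [3], [4]. Convergence of such schemes can be studied with the theory of inexact gradients [5], [6], but this theory does not count triggers. The general lower bound for feature partitioned data has order $\sqrt\kappa\ln(1/\delta)$ and is attained with momentum [7]. This leaves a wide range for what thresholds alone might achieve.

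There is reason to hope for a lot. Without a penalty, reusing a gradient amounts to taking a long step, and suitable long steps reduce the cost of gradient descent to order $\kappa^{0.7865}\ln(1/\delta)$ [8]. The matching lower bounds [9], [10] concern predetermined steps. They do not cover a trigger, which responds to the trajectory, and adaptive steps are known to beat predetermined ones for smooth convex functions [11].

In this paper, we ask what the best thresholds can save. For step size $1/L$ and large $\kappa$, the answer has three parts.

1. Geometric thresholds save asymptotically at least half of the exact gradients, for every convex penalty.
2. At high accuracy, no deterministic rule saves asymptotically more in the worst case if its thresholds grow by at most a factor $e^{\xi}$ per iteration with $\xi\ln\kappa\to0$. This includes all diminishing thresholds.
3. If $\xi\ln\kappa\ge200$ and there is no penalty, a rule exists that saves a power of $\kappa$.

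The factor of two comes from an oscillation. Long reuse excites the directions of high curvature, and their motion fires the trigger. The closest known phenomenon is the edge of stability of normalized gradient descent [12], [13]. We turn it into matching bounds on the number of triggers. The scale $1/\ln\kappa$ appears because the oscillation needs about $\ln\kappa$ exact updates to grow from a polynomially small seed, and a faster threshold can outrun it.

Section II describes the algorithm and the cost. Section III states the results, which are proved in the appendices. Section IV gives two examples, one of which corrects a bound in [1]. Section V concludes.

## II. Algorithm

The parameter $\beta\in\mathbb R^d$ is split into blocks $\beta^{[1]},\dots,\beta^{[m]}$, one per machine. The goal is to solve
$$\min_\beta\ \varphi(\beta):=\mathcal L(\beta)+\mathcal R(\beta).$$
Let $\beta^*$ be a minimizer, and let $D\ge\|\beta_0-\beta^*\|$ be known.

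**Assumption 1.** *$\mathcal L$ is $\mu$-strongly convex and $\nabla\mathcal L$ is $L$-Lipschitz. We write $\kappa=L/\mu$.*

**Assumption 2.** *$\mathcal R$ is closed, proper, convex and separable across machines.*

**Assumption 3.** *The step size is $\gamma=2/(ML)$ for an integer $M\ge2$.*

**Remark 1.** The step $1/L$ of [1] is the case $M=2$. Larger $M$ describes a step based on an overestimate of the smoothness. Any $\gamma\le1/L$ is covered by taking $M=\lfloor2/(\gamma L)\rfloor$ and rounding $L$ up.

**Remark 2.** We use the following facts [14, Theorem 2.1.5]. If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then
$$f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\tfrac1{2L}\|\nabla f(u)-\nabla f(v)\|^2,\tag{1}$$
$$\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\tfrac1L\|\nabla f(u)-\nabla f(v)\|^2.\tag{2}$$

**Algorithm 1** (Inexact update scheme of [1]). For $k=0,1,2,\dots$:

1. If $k=0$ or $\|\beta_k-\beta_{fixed}\|>\epsilon_k$, set $\beta_{fixed}=\beta_k$ and compute $\nabla\mathcal L(\beta_{fixed})$. This is an *exact update*.
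2. Compute locally $\beta_{k+1}=\mathrm{prox}_{\gamma\mathcal R}\big(\beta_k-\gamma\nabla\mathcal L(\beta_{fixed})\big)$.

**Remark 3.** Read literally, the pseudocode in [1] can call for a gradient that was never computed after its inner loop ends. Algorithm 1 follows the accompanying text, where the stored gradient is always the latest exact one.

Let $0=k_0<k_1<\cdots$ be the iterations with exact updates. The iterations $k_t,\dots,k_{t+1}-1$ form *hold* $t$, of length $\tau_t=k_{t+1}-k_t$. Let $Q(N)$ be the number of $k_t<N$. The cost is $Q_\delta=Q(N_\delta)$, where $N_\delta$ is the first $k$ with $\|\beta_k-\beta^*\|\le\delta D$. If there is no such $k$, the cost is infinite. The scalars exchanged for the test in Step 1 are not counted.

A *threshold rule* chooses $\epsilon_k$ deterministically. It may use $L,\mu,D,\delta,\mathcal R$, the iterates so far, and the values and gradients of $\mathcal L$ at earlier exact updates. It has *growth rate* $\xi\ge0$ if it always satisfies
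$$\epsilon_{k+1}\le e^{\xi}\epsilon_k .$$
Both rules used in [1] have growth rate $0$.

## III. Performance Analysis

Throughout, $C$ denotes an absolute constant and $0<\delta<1$. We begin with geometric thresholds.

**Proposition 1.** *Let Assumptions 1–3 hold with $\kappa\ge16$. Choose $\epsilon_k=\theta p^kD$, where*
$$\frac1\kappa\le\eta<1,\qquad 0<\theta\le\frac{\eta}{\sqrt{1+\eta(\kappa-1)}},\qquad p=1-(1-\eta)\gamma\mu .$$
*Then $\|\beta_k-\beta^*\|\le p^kD$ for all $k$, and*
$$Q(N)\le\Big(1+\frac C{\eta\kappa}\Big)\frac NM+C\Big(\frac{\sqrt{M/\eta}}{\theta}+\frac1{\eta\kappa\theta^2}\Big).\tag{3}$$
*For $\eta=\kappa^{-1/4}$ and the largest allowed $\theta$,*
$$Q_\delta\le\big(1+C\kappa^{-1/4}\big)\frac\kappa2\ln\frac1\delta+C\sqrt M\,\kappa^{3/4}.\tag{4}$$

The thresholds of [1, Proposition 1] correspond to $\eta=\mu_0/\mu$ and $\theta=\gamma\mu_0$. For fixed $\eta$ and $M=2$, Proposition 1 keeps their convergence rate with thresholds larger by a factor of order $\sqrt\kappa$. The reason is that a gradient taken at a shifted point causes only a second order error, as observed in [6].

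The main content is the count (3). In the long run, a gradient is used about $M$ times or more on average, for a total step of about $2/L$ or more. With the thresholds of [1], this happens even if only an overestimate of $L$ is known.

The same argument treats the case $\mu=0$, which was left open in [1].

**Proposition 2.** *Let Assumptions 1–3 hold with $\mu=0$, suppose that a minimizer exists, and let $\epsilon_k=\epsilon>0$. The average $\bar\beta$ of $\beta_1,\dots,\beta_N$ satisfies*
$$\varphi(\bar\beta)-\varphi(\beta^*)\le\frac{D^2}{2\gamma N}+2L\epsilon^2,\qquad\text{and}\qquad Q(N)\le\frac NM+\frac{3\sqrt M D}{2\epsilon}+10 .$$

For fixed $M$, the choice $\epsilon=DN^{-3/4}$ retains the usual error bound up to a factor $1+o(1)$ and uses at most $(1+o(1))N/M$ exact updates.

Next, we show that slowly growing thresholds cannot improve on (4).

**Proposition 3.** *Let $\gamma=1/L$, and let $B$ be an integer with $20\le B\le\kappa^{1/4}$. For every threshold rule with growth rate $\xi\le1/(B^3\ln\kappa)$, there is a problem satisfying Assumption 1, with $d=2$ and $\mathcal R=0$, on which*
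$$Q_\delta\ge\frac\kappa2\Big[\Big(1-\frac CB\Big)\ln\frac1\delta-2\ln B\Big].$$

**Corollary 1.** *Let $\gamma=1/L$, $\kappa\to\infty$, $\delta\to0$ and $\xi\ln\kappa\to0$. Under Assumptions 1 and 2, the smallest worst case cost of a rule with growth rate $\xi$ is*
$$\big(\tfrac12+o(1)\big)\,\kappa\ln(1/\delta).$$
*The same is true for the subclass $\mathcal R=0$.*

This follows from (4) and Proposition 3 with $B=\lfloor\min\{\kappa^{1/4},(\xi\ln\kappa)^{-1/3},\ln(1/\delta)\}\rfloor$. With all updates exact, the worst case contraction factor is $1-1/\kappa$, so the saving is one half. The best diminishing thresholds therefore gain as much in the worst case as changing the step to $2/(L+\mu)$.

Finally, the restriction on $\xi$ has the right order.

**Proposition 4.** *Let Assumption 1 hold with $\kappa$ sufficiently large, and let $\gamma=1/L$, $\mathcal R=0$ and $\delta\le1/2$. There is a threshold rule with growth rate $200/\ln\kappa$ such that, for every such problem in every dimension,*
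$$Q_\delta\le\kappa^{0.97}\ln(1/\delta).$$

The rule observes only gradient norms. Its recursion follows the silver step size schedule [8] and the joining of schedules in [15], [16]. The new difficulty is that a slowly growing threshold cannot start a long hold at will. It must first pass through shorter holds that may be unstable. The constants $200$ and $0.97$ are not optimized.

## IV. Examples

Both examples have $\mathcal R=0$ and thresholds $\epsilon_k=\theta p^kD$, with $\kappa$ and $p$ as in Proposition 1 and $\theta\le1$.

### A. The fraction $1/M$ is attained

Let $\mathcal L(\beta)=\lambda\beta^2/2$ with $\lambda=L(1+p^M)/2\in[\mu,L]$. Start at $\beta_0=\epsilon_{M-1}/((M-1)\gamma\lambda)$, which is at most $\theta D$. The drift after $j$ iterations is $j\epsilon_{M-1}/(M-1)$, and it first exceeds $\epsilon_j$ at $j=M$. Moreover, $\beta_M=-p^M\beta_0$. By scaling, every hold has length $M$, so $Q(N)=\lceil N/M\rceil$.

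Proposition 2 of [1] bounds the number of exact updates by $N\ln p/\ln(1-1/\kappa)$. When $\mu_0\ge\mu/2$, this is less than $N/2$. The example with $M=2$ shows that the bound fails in that range.

### B. Thresholds beyond order $D/\sqrt\kappa$ can stall the algorithm

Let $L=\gamma=1$ and $\theta\ge4/\sqrt\kappa$. Put $a=\theta D/4$ and $w=\sqrt{D^2-4a^2}$. Let $\mathcal K$ be the triangle with vertices $0$ and $u_\pm=(-\mu w,\pm(1-2\mu)a)$, and let
$$\mathcal L(\beta)=\frac\mu2\|\beta\|^2+\max_{u\in\mathcal K}\Big\{\langle u,\beta\rangle-\frac{\|u\|^2}{2(1-\mu)}\Big\}.$$
Then $\nabla\mathcal L(\beta)=\mu\beta+\mathrm{Proj}_{\mathcal K}((1-\mu)\beta)$. Hence Assumption 1 holds and $\beta^*=0$.

At $\beta_\pm=(w,\pm2a)$ we have $(1-\mu)\beta_\pm-u_\pm=(w,\pm a)$. This vector is normal to $\mathcal K$ at $u_\pm$, because $w^2\le(\kappa-2)a^2$. Thus $\nabla\mathcal L(\beta_\pm)=(0,\pm a)$. Starting from $\beta_+$, the first hold has length $4$ and ends at $\beta_-$, still at distance $D$ from $\beta^*$. So for fixed $\eta$, the order $\kappa^{-1/2}$ of $\theta$ in Proposition 1 cannot be increased.

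## V. Conclusion

For the scheme of [1] with step $1/L$, we have shown that the best deterministic diminishing thresholds save asymptotically half of the exact gradients in the worst case. Without a penalty, a polynomial saving becomes possible when the permitted growth rate reaches order $1/\ln\kappa$. Our lower bound does not cover randomized rules or smaller step sizes, and Proposition 4 does not cover penalties. These cases remain open, as does the constant at which the transition occurs.

## Appendix A: Proofs of Propositions 1 and 2

Write $\Delta_k=\varphi(\beta_k)-\varphi(\beta^*)$ and $r_k=\|\beta_k-\beta^*\|$. The thresholds are $\epsilon_k=\epsilon_0p^k$ with $0<p\le1$. Lemmas 1–3 do not use strong convexity.

Within hold $t$, put $y_j=\beta_{k_t+j}$ and
$$\psi(\beta)=\mathcal L(y_0)+\langle\nabla\mathcal L(y_0),\beta-y_0\rangle+\mathcal R(\beta).$$
Then $\psi\le\varphi\le\psi+\frac L2\|\cdot-y_0\|^2$ and $y_{j+1}=\mathrm{prox}_{\gamma\psi}(y_j)$. Hence, for all $z$,
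$$\gamma\psi(z)\ge\gamma\psi(y_{j+1})+\langle y_j-y_{j+1},z-y_{j+1}\rangle.\tag{5}$$
Taking $z=y_j$ shows that each iteration lowers $\psi$ by at least $\|y_{j+1}-y_j\|^2/\gamma$.

**Lemma 1.** *Every finite hold $t\ge1$ satisfies*
$$\frac{2(M-1)}{L\epsilon_{k_t}^2}\big(\Delta_{k_t}-\Delta_{k_{t+1}}\big)\ge p^{2M}M-\tau_t .$$

*Proof.* Let $\tau=\tau_t$. Since $1/\gamma=ML/2$,
$$\frac2L\big(\Delta_{k_{t+1}}-\Delta_{k_t}\big)\le\|y_\tau-y_0\|^2-M\sum_{j=1}^\tau\|y_j-y_{j-1}\|^2 .\tag{6}$$
Suppose $\tau<M$. The trigger gives $\|y_\tau-y_0\|>p^M\epsilon_{k_t}$. By Cauchy–Schwarz, the right side of (6) is at most
$$\Big(1-\frac M\tau\Big)\|y_\tau-y_0\|^2\le-\frac{M-\tau}{M-1}\,p^{2M}\epsilon_{k_t}^2 .$$
Suppose $\tau\ge M$. Put $a=\|y_{\tau-1}-y_0\|\le\epsilon_{k_t}$ and $b=\|y_\tau-y_{\tau-1}\|$. The right side of (6) is at most
$$(a+b)^2-Mb^2-\frac{Ma^2}{\tau-1}\le\frac{Ma^2}{M-1}-\frac{Ma^2}{\tau-1}\le\frac{\tau-M}{M-1}\,\epsilon_{k_t}^2 .$$
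Each case implies the claim. ∎

**Lemma 2.** *We have*
$$2\gamma\Delta_{k+1}\le r_k^2-r_{k+1}^2+4\gamma L\epsilon_k^2\quad\text{for all }k\ge0,\tag{7}$$
$$\Delta_{k_{t+1}}\le\Delta_k+2L\epsilon_{k-1}^2\quad\text{for }k_t<k\le k_{t+1}.\tag{8}$$

*Proof.* For $j\ge1$ we have $\psi(y_j)\le\psi(y_1)$, so (5) gives $\langle y_0-y_1,y_j-y_1\rangle\le0$. Thus $\|y_1-y_0\|\le\|y_j-y_0\|$. Nonexpansiveness of the proximal map gives $\|y_{j+1}-y_j\|\le\|y_1-y_0\|$. Consequently, if iteration $k$ is inexact,
$$\|\beta_{k+1}-y_0\|\le2\|\beta_k-y_0\|\le2\epsilon_k.\tag{9}$$

Taking $z=\beta^*$ in (5) gives
$$2\gamma\Delta_{k+1}\le r_k^2-r_{k+1}^2-\|\beta_{k+1}-\beta_k\|^2+\gamma L\|\beta_{k+1}-y_0\|^2 .$$
For an exact iteration, the last two terms have a nonpositive sum. For an inexact one, use (9). This proves (7).

Inequality (8) is trivial for $k=k_{t+1}$. Otherwise iteration $k_{t+1}-1$ is inexact, and (9) gives $\varphi(\beta_{k_{t+1}})\le\psi(\beta_{k_{t+1}})+2L\epsilon_{k-1}^2$. Finally, $\psi(\beta_{k_{t+1}})\le\psi(\beta_k)\le\varphi(\beta_k)$. ∎

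**Lemma 3.** *Put $G_k=2+\Delta_k/(L\epsilon_{k-1}^2)$ and $\Gamma_N=\sum_{k=1}^NG_k$. For all integers $N,K\ge1$,*
$$Q(N)\le K+1+p^{-2M}\Big(\frac NM+\frac{2\Gamma_K}K+2(p^{-2}-1)\Gamma_N\Big).$$

*Proof.* Let $T=Q(N)-1$. Choose $1\le j\le K$ with $G_j\le\Gamma_K/K$. If $k_T<j$, then $Q(N)\le K$. Otherwise, let $s$ be the first index with $k_s\ge j$, so that $1\le s\le K$.

By (8), $\Delta_{k_{t+1}}\le L\epsilon_{k-1}^2G_k$ for $k_t<k\le k_{t+1}$. Also $\epsilon_k^{-2}-\epsilon_{k-1}^{-2}=(p^{-2}-1)\epsilon_{k-1}^{-2}$. Summation by parts therefore gives
$$\begin{aligned}\sum_{t=s}^{T-1}\frac{\Delta_{k_t}-\Delta_{k_{t+1}}}{L\epsilon_{k_t}^2}&\le\frac{\Delta_{k_s}}{L\epsilon_{j-1}^2}+\frac{\Delta_{k_s}}L\big(\epsilon_{k_s}^{-2}-\epsilon_{j-1}^{-2}\big)+\sum_{t=s}^{T-1}\frac{\Delta_{k_{t+1}}}L\big(\epsilon_{k_{t+1}}^{-2}-\epsilon_{k_t}^{-2}\big)\\&\le G_j+(p^{-2}-1)\Gamma_N .\end{aligned}$$
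By Lemma 1, $2(M-1)$ times the left side is at least $p^{2M}M(T-s)-N$. Solving for $T$ proves the claim. ∎

*Proof of Proposition 2.* Summing (7) gives $\sum_{k=1}^N\Delta_k\le D^2/(2\gamma)+2L\epsilon^2N$. Convexity yields the first claim. It also follows that $\Gamma_N\le MD^2/(4\epsilon^2)+4N$ for every $N$. Apply Lemma 3 with $p=1$ and $K=\lceil\sqrt MD/\epsilon\rceil$. ∎

*Proof of Proposition 1.* Let $q=1-\gamma\mu$, so that $p-q=\eta\gamma\mu$. At iteration $k$, let $x=\beta_{fixed}$, $e=\beta_k-x$ and
$$u=\nabla\mathcal L(x)-\nabla\mathcal L(\beta^*)-\mu(x-\beta^*).$$
Then $\|e\|\le\epsilon_k$. Applying (2) to $\mathcal L-\frac\mu2\|\cdot\|^2$ gives $\langle u,x-\beta^*\rangle\ge\|u\|^2/(L-\mu)$. Since $\gamma(L-\mu)\le q$,
$$\|q(\beta_k-\beta^*)-\gamma u\|^2\le q^2r_k^2-\frac{q\gamma\|u\|^2}{L-\mu}+2q\gamma\|u\|\epsilon_k\le q^2r_k^2+q\gamma(L-\mu)\epsilon_k^2 .$$
Nonexpansiveness gives $r_{k+1}\le\|q(\beta_k-\beta^*)-\gamma u\|+\gamma\mu\epsilon_k$. Square this using $(a+b)^2\le\frac pqa^2+\frac p{p-q}b^2$. With $U=(1+\eta(\kappa-1))/\eta^2$, we obtain
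$$\frac{r_{k+1}^2}{\epsilon_{k+1}^2}\le\frac qp\,\frac{r_k^2}{\epsilon_k^2}+\Big(1-\frac qp\Big)U .$$
Both $r_0^2/\epsilon_0^2$ and $U$ are at most $\theta^{-2}$. Hence $r_k\le p^kD$, and also $r_k^2/\epsilon_k^2\le U+(q/p)^k\theta^{-2}$.

Divide (7) by $\epsilon_k^2$ and sum. Since $1-p^2\le2\gamma\mu$,
$$2\gamma\sum_{k=1}^N\frac{\Delta_k}{\epsilon_{k-1}^2}\le\frac{1+2/\eta}{\theta^2}+(2\gamma\mu U+4\gamma L)N .$$
Using $U\le2\kappa/\eta$ and $\gamma L=2/M$, we get $\Gamma_N\le M/(\eta\theta^2)+6N/\eta$ for every $N$. Moreover, $p^{-2M}\le1+8/\kappa$ and $p^{-2}-1\le6/(M\kappa)$. Lemma 3 with $K=\lceil\sqrt{M/\eta}/\theta\rceil$ now gives (3), where the term of order $1/\eta$ is absorbed because $\theta\le\eta$.

For (4), use $\theta^2\ge\eta/(2\kappa)$ and $N_\delta\le1+M\kappa\ln(1/\delta)/(2(1-\eta))$. ∎

## Appendix B: Proof of Proposition 3

Rescale so that $L=D=1$. We may assume $\delta<1/(5B)$, since the bound is otherwise negative. Note that $\kappa\ge20^4$. Put
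$$\lambda=1-\frac2B,\qquad\sigma=\frac{\mu}{24B},\qquad\ell=4\ln\kappa .$$
We build the loss while the rule runs. In coordinates centered at the minimizer, let $x_t=(w_t,z_t)$ be the point of exact update $t$, and let $g_t$ be its gradient.

*Step 1: the first hold.* Begin with the loss $(\nu w^2+\lambda z^2)/2$ and the point $x_0=(\mu/(2\nu),1/2)$. Here $\nu$ is either $\nu_1=(1+1/B)\mu$ or $\nu_2=(1+2/B)\mu$. After a translation and the addition of a constant, both choices present the same initial point, value and gradient. Thus $\tau_0$ does not depend on the choice.

During this hold, $|w|>1/4$ for $k\le1$ and $|z|>1/4$ for $k\ge2$. So we may assume $\tau_0<\infty$. Choose $\nu$ to maximize $|1-\nu\tau_0|$. The maximum is at least $(\nu_2-\nu_1)/(\nu_1+\nu_2)$ and at least $(\nu_2-\nu_1)\tau_0/2$. Hence
$$|w_1|\ge\frac{\max\{1,\mu\tau_0\}}{5B},\qquad\Lambda:=\ln\frac{|w_1|}\delta>0.\tag{10}$$

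*Step 2: seeding the oscillation.* When the algorithm reaches $x_t$ with $t\ge1$, set $s_t=\nu|w_t|$ and $r=s_t/2$. Add to the loss the function
$$\pm\,\sigma s_t\,(z-z_t)\Big(1-\frac{\|(w,z)-x_t\|^2}{r^2}\Big)_+^2,$$
with the sign of $z_t$, or either sign if $z_t=0$. This function is continuously differentiable and is supported on a disc of radius $r$. At distance $r\sqrt u$ from $x_t$, with $u<1$, its Hessian has norm at most
$$\frac{\sigma s_t}r\big(12(1-u)\sqrt u+8u^{3/2}\big)\le24\sigma=\frac\mu B .$$

Suppose $\tau_1,\dots,\tau_{t-1}\le2B$, which Step 3 proves by induction. Then $w_1,\dots,w_t$ have one sign, and $|w_i|-|w_{i+1}|=\tau_is_i\ge s_i$. The discs are therefore disjoint and avoid the origin. They also avoid $x_0$, because either $w_1<0<w_0$ or $w_0-w_1>s_1$. So the loss remains $\mu$-strongly convex and $(1-1/B)$-smooth, its minimizer is unchanged, and all earlier answers remain valid.

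The second component of $g_t$ has magnitude $a_t=\lambda|z_t|+\sigma s_t$. For $t\ge1$ and $\tau_t\le2B$, we obtain
$$a_t\ge\tfrac\sigma2\|g_t\|,\qquad s_{t+1}=(1-\nu\tau_t)s_t,\qquad a_{t+1}\ge(\lambda\tau_t-1)a_t\ \text{ if }\tau_t\ge2.\tag{11}$$
By (2) with smoothness constant $1-1/B$,
$$\|g_{t+1}\|\le\max\{1,(1-1/B)\tau_t-1\}\,\|g_t\|.\tag{12}$$
The trigger gives
$$\epsilon_{k_{t+1}}<\tau_t\|g_t\|,\qquad j\|g_t\|\le\epsilon_{k_t+j}\ \text{ for }1\le j<\tau_t.\tag{13}$$

Let $\rho_t=\epsilon_{k_t}/\|g_t\|$. We record three bounds on it.

- If $\tau_t=1$, smoothness gives $\|g_{t+1}\|\ge\|g_t\|/B$, so $\rho_{t+1}\le B$.
- If $t\ge1$ and $\tau_t=2$, then (11) gives $\|g_{t+1}\|\ge0.8\|g_t\|$, so $\rho_{t+1}\le2.5$.
- We have $\rho_1\le B$. For $\tau_0=1$ this is the first case. For $\tau_0\ge2$, use $\|g_0\|\le1$ and $\|g_1\|\ge(\lambda\tau_0-1)\lambda/2\ge0.18\tau_0$.

*Step 3: lengths of holds.* Call a hold *long* if its length is at least $3$. Suppose that $i\ge1$, $\rho_i\le B$, and hold $t\ge i$ is long. Suppose also that holds $i,\dots,t-1$ have lengths in $[2,2B]$, with $n_2$ of length $2$ and $n_3$ long. By (11) and (13),
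$$1.7^{n_3}(1-4/B)^{n_2}a_i\le a_t\le\tfrac12\epsilon_{k_t+2}\le e^{\xi(2n_2+2Bn_3+2)}\,\frac B\sigma\,a_i .$$
Take logarithms. We have $\ln1.7-2B\xi\ge1/2$, $-\ln(1-4/B)+2\xi\le5/B$ and $B/\sigma=24B^2\kappa$. Therefore
$$n_3+1\le\ell+10n_2/B.\tag{14}$$

Now assume $\tau_1,\dots,\tau_{t-1}\le2B$. Let $i\in[1,t]$ be the smallest index such that holds $i,\dots,t-1$ are all long. Then $\rho_i\le B$, and (14) gives $t-i\le\ell$. By (11), each of these holds multiplies the gradient norm by at least $1-2B\nu$. Thus, for $j\le2B$,
$$\epsilon_{k_t+j}\le e^{2B\xi(\ell+1)}(1-2B\nu)^{-\ell}\rho_i\|g_t\|\le1.05\,\rho_i\|g_t\| .$$
Here we used $2B\xi(\ell+1)\le0.025$ and $2B\nu\ell\le8.8\kappa^{-3/4}\ln\kappa\le0.014$. By (13), $\tau_t\le2B$, which completes the induction. Moreover, $\tau_t\le3$ if $i\ge2$ and $\tau_{i-1}=2$.

*Step 4: counting.* End the construction at the first $T$ with $|w_T|\le\delta$. All iterates up to $\beta_{k_{T-1}}$ are farther than $\delta$ from the minimizer, so $Q_\delta\ge T$. Let $S=\sum_{t=1}^{T-1}\tau_t$. Since $\prod_{t=1}^{T-1}(1-\nu\tau_t)\le e^{-\Lambda}$,
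$$S\ge(1-2B\nu)\Lambda/\nu\ge(1-3/B)\kappa\Lambda.\tag{15}$$

Delete the holds of length $1$ from holds $1,\dots,T-1$. Call a remaining maximal interval an *episode* if it contains a long hold. Consider an episode with $n_2$ holds of length $2$. By (14), it has at most $\ell+10n_2/B$ long holds. Only its initial run of long holds, at most $\ell$ of them, can have lengths above $3$. So the sum of $\tau_t-2$ over the episode is at most $2B\ell+10n_2/B$. If there are $E$ episodes, then
$$S\le(2+10/B)T+2B\ell E.\tag{16}$$

To bound $E$, let $t$ be the last long hold of an episode, and mark the iteration $k=k_{t+1}-1$. By (13) and (12),
$$\epsilon_k\ge(\tau_t-1)\|g_t\|\ge\mu\delta,\qquad\|g_{t+1}\|\le(1-1/B)\epsilon_k .$$
Holds of length $2$ do not increase the gradient norm. The next hold of length $1$ therefore requires a threshold below $(1-1/B)\epsilon_k$. So the next marked iteration $k'$ satisfies $\epsilon_{k'}\le e^{\xi(k'-k)-1/B}\epsilon_k$.

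By (13) and (10), $\epsilon_{k_1}\le\tau_0\le5B\kappa|w_1|$. If $E\ge1$, it follows that $\mu\delta\le5B\kappa|w_1|e^{\xi S-(E-1)/B}$. In all cases,
$$E\le B(\Lambda+3\ln\kappa+\xi S).$$
Substitute this into (16). Since $2B^2\ell\xi\le8/B$ and $B^2\ln^2\kappa\le C\kappa/B$,
$$(1-8/B)S\le(2+10/B)T+C\kappa(\Lambda+1)/B .$$
Together with (15), this gives $T\ge\frac\kappa2[(1-C/B)\Lambda-C/B]$ for a larger $C$. If $B\le C$, the proposition is trivial. Otherwise, use $\Lambda\ge\ln(1/\delta)-\ln(5B)$ and $1+\ln(5B)\le2\ln B$. ∎

## Appendix C: Proof of Proposition 4

Rescale so that $L=1$. Write $f=\mathcal L$ and $\xi=200/\ln\kappa$. Let $v_k$ be the gradient used at iteration $k$, so that $\beta_{k+1}=\beta_k-v_k$. We may assume $v_k\ne0$, since otherwise $\beta^*$ has been reached.

The rule starts with $\epsilon_0=D$ and uses two actions, both of which respect the growth rate.

- *Force:* set $\epsilon_k=\min\{e^\xi\epsilon_{k-1},\|v_{k-1}\|/2\}$. This causes an exact update.
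- *Release:* set $\epsilon_k=e^\xi\epsilon_{k-1}$.

### Joining stretches

Consider a stretch of $H$ iterations from $x$ to $y$, with exact updates at both points. Call it *$K$-good* if, for all $z$,
$$2H\big(f(y)-f(z)\big)+\|y-z\|^2+K\|\nabla f(y)\|^2\le\|x-z\|^2.\tag{17}$$
This is a weakened form of the certificates in [15], [16].

A stretch of $H$ exact steps is $H^2$-good. To see this, let $x^+=x-g$, with gradients $g$ and $g^+$. By (1) and (2),
$$f(x)-f(x^+)\ge\tfrac12\big(\|g\|^2+\|g^+\|^2\big),\qquad\|g-g^+\|^2\le\|g\|^2-\|g^+\|^2.\tag{18}$$
With convexity, the first inequality shows that one step is $1$-good. Sum over the $H$ steps. By (18), gradient norms do not increase, and the value after $i$ steps exceeds $f(y)$ by at least $(H-i)\|\nabla f(y)\|^2$. This gives (17) with $K=H^2$.

**Lemma 4.** *Let two $K$-good stretches of length $H$, from $x_0$ to $x$ and from $y$ to $x'$, be connected by $h<H$ iterations. Put $g=\nabla f(x)$ and $\omega=(3H+h)/(H-h)$. Let $b$ be the sum of $b_k=\max\{\|g\|,\|v_k\|\}$ over the connecting iterations. If $\omega b^2\le K\|g\|^2$, then the whole stretch is $\omega K$-good. Moreover, $x$ and $y$ are no farther from $\beta^*$ than $x_0$ is, and this conclusion does not require the second stretch.*

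*Proof.* Let $v_k$ be a connecting gradient, computed at iteration $k'\le k$. Apply convexity at $\beta_{k'}$ and then at $x$. With sums restricted to the connecting iterations,
$$\langle v_k,z-\beta_k\rangle\le f(z)-f(\beta_{k'})+(k-k')\|v_k\|^2\le f(z)-f(x)+b_k\sum_{i<k}b_i .$$
Expanding $\|\beta_{k+1}-z\|^2$ and summing gives
$$2h\big(f(x)-f(z)\big)+\|y-z\|^2\le\|x-z\|^2+b^2.\tag{19}$$
At $z=\beta^*$, this and (17) for the first stretch give the claim on distances.

Put $\Delta=f(x)-f(x')$ and $V=K\|\nabla f(x')\|^2$. Add (17) for the second stretch at $z=x$, the same inequality at $z=x'$, and (19) at $z=x'$. Since $\|y-x\|\le b$, the result is
$$(H-h)\Delta\ge V-b^2 .$$
Now add (19) and (17) for both stretches at an arbitrary $z$:
$$2(2H+h)\big(f(x')-f(z)\big)+\|x'-z\|^2+\big[2(H+h)\Delta+V-b^2+K\|g\|^2\big]\le\|x_0-z\|^2 .$$
The bracket is at least $\omega(V-b^2)+K\|g\|^2\ge\omega V$. ∎

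### The rule

Let $c=\sqrt2-1$, and define
$$J=\lfloor\tfrac17\log_2\kappa\rfloor,\qquad\sigma=2^{-J-3},\qquad\alpha_j=2^{j-J-1},$$
$$H_0=\lceil4\kappa c^J\rceil,\qquad h_j=\lfloor c(1-\alpha_j)H_j\rfloor,\qquad H_{j+1}=2H_j+h_j,$$
$$T=\lceil8/\xi^2\rceil,\qquad\zeta=\frac{\sigma e^{-4/\xi}}{T^2},\qquad W=\Big\lceil\frac{24T}{\zeta^2}\Big\rceil,\qquad P=(T+W)\Big(1+\frac{4\ln(2\kappa)}{\zeta^2}\Big).$$
Since $e^{4/\xi}=\kappa^{1/50}$, we have $TP/\sigma=\kappa^{5/7+4/50+o(1)}=o(\kappa^{0.8})$. Also $H_0=\Theta(\kappa^{1-\log_2(1+\sqrt2)/7})$, with exponent between $0.818$ and $0.819$. Hence, for large $\kappa$ and all $j<J$,
$$W\le P\le H_0,\qquad3TP\le\sigma h_j,\qquad e^{\xi W}\ge2\kappa,\qquad1/H_j\le\alpha_j/20.\tag{20}$$

The run is divided into *epochs*. An epoch begins at an exact update, whose gradient norm we call $g_*$. It ends as soon as an exact gradient has norm at most $g_*/2$. Until then, it executes a stretch of level $J$, defined as follows.

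A stretch of level $0$ consists of $H_0$ exact steps, obtained by forcing. A stretch of level $j+1$ consists of a stretch of level $j$, a *bridge* of $h_j$ iterations, and another stretch of level $j$.

A bridge is made of *attempts*. An attempt begins at an exact update, with gradient $g$, and then releases at every iteration. It *fails* if an exact update returns a gradient of norm above $(1+\sigma)\|g\|$. In that case, the rule forces for $W$ iterations and begins a new attempt. After $h_j$ iterations in total, a forced update closes the bridge.

**Lemma 5.** *Suppose a bridge of length $h_j$ begins within distance $\kappa g_*$ of $\beta^*$, with gradient $\bar g$. Then all its exact updates, except the closing one, lie in its first $P$ iterations. If it is completed, the quantity $b$ of Lemma 4 is at most $(1+2\sigma)h_j\|\bar g\|$.*

*Proof.* By induction over iterations and epochs, all thresholds in an epoch are at least $g_*/4$. Consider an attempt starting at $x$ with gradient $g$, where $\|g\|\le\kappa g_*$. This bound holds for the first attempt, and (22) below preserves it.

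At least $W$ forced iterations precede the attempt, and gradient norms do not increase along them. By (20), the attempt starts with a threshold of at least $\min\{e^{\xi W}g_*/4,\|g\|/2\}=\|g\|/2$. Measuring time from its start, we get
$$\epsilon_k\ge e^{\xi k}\|g\|/2.\tag{21}$$
Before a failure, the drift is at most $2k\|g\|$. Since $e^{\xi k}\ge4k$ for $k\ge T$, an attempt that has not failed before time $T$ triggers no further exact update.

Suppose the attempt fails. Let $u_0=x,u_1,u_2,\dots$ be the iterates of exact gradient descent from $x$. We claim that
$$\|\nabla f(u_T)\|^2<(1-\zeta^2)\|g\|^2 .$$
If not, (18) shows that any two of $\nabla f(u_0),\dots,\nabla f(u_T)$ differ by at most $T\zeta\|g\|$. By (2), the map $I-\tau\nabla f$ is $\tau$-Lipschitz for every integer $\tau\ge1$. A hold of length $\tau$ therefore changes the distance $e=\|\beta_k-u_k\|$ to at most $\tau(e+T\zeta\|g\|)$. At the failure,
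$$e\le T^2\zeta\|g\|\prod\tau,$$
where the product runs over the holds of the attempt.

By (21), a hold of length $\tau$ ending at time $k'$ has $\tau>e^{\xi k'}/4$. Thus
$$\ln\tau\le\sqrt\tau\le\sum_{k'-\tau<k\le k'}2e^{-\xi k/2}.$$
Summing over the holds gives $\prod\tau\le e^{4/\xi}$, so $e\le\sigma\|g\|$. The gradient at the failure then has norm at most $\|g\|+e\le(1+\sigma)\|g\|$. This contradiction proves the claim.

Let $y$ be the point of failure, and let $y'$ be the point $W$ exact steps later. We have $\|y-u_T\|\le3T\|g\|$, and exact steps are nonexpansive. Applying (17) with $z=y'$ gives
$$W\|\nabla f(y')\|\le\|y'-y\|\le\|u_{T+W}-u_T\|+6T\|g\|\le W(1-\zeta^2/4)\|g\|.\tag{22}$$
Every attempt begins with a gradient norm in $(g_*/2,\kappa g_*]$. So there are at most $1+4\ln(2\kappa)/\zeta^2$ attempts, which proves the first statement.

At a failure, the gradient norm is at most $(1+2T)\|g\|$. Hence all gradients in the first $P$ iterations have norm at most $3T\|\bar g\|$. The later ones have norm at most $(1+\sigma)\|\bar g\|$. By (20), $b\le(1+2\sigma)h_j\|\bar g\|$. ∎

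### Completing the proof

Consider a stretch of level $j$ that begins within distance $\kappa g_*$ of $\beta^*$. We show by induction that all its bridges begin within this distance, and that it is $(1-\alpha_j)H_j^2$-good if completed. Level $0$ was treated above.

For the induction step, let $t=h_j/H_j\le c(1-\alpha_j)$. Then $\omega=(3+t)/(1-t)\le c^{-2}$. By Lemma 5 and $\alpha_j\ge4\sigma$,
$$\omega b^2\le(1+2\sigma)^2(1-\alpha_j)^2H_j^2\|\bar g\|^2\le(1-\alpha_j)H_j^2\|\bar g\|^2 .$$
Thus Lemma 4 applies. It preserves the distance bound and shows that the joined stretch is $\chi(t)(1-\alpha_j)H_{j+1}^2$-good, where
$$\chi(t)=\frac{3+t}{(1-t)(2+t)^2}.$$
We have $\chi(c)=1$ and $(\ln\chi)'\le2$ on $[0,c]$. By (20), $c-t\le\alpha_j/2$, so $\chi(t)\ge1-\alpha_j$. Since $(1-\alpha_j)^2\ge1-\alpha_{j+1}$, the induction is complete.

The same bound on $c-t$ gives $H_{j+1}\ge c^{-1}(1-\alpha_j/4)H_j$. As $\sum_{j<J}\alpha_j\le1/2$, we obtain $H_J\ge3.5\kappa$. A completed stretch of level $J$ is therefore $4\kappa^2$-good.

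By strong convexity, an epoch begins within distance $\kappa g_*$ of $\beta^*$. Taking $z=\beta^*$ in (17) shows that the gradient norm at the end of the stretch is at most $g_*/2$. So the epoch ends by then, after at most $2^J(H_0+P)=O(\kappa^{0.962})$ exact updates.

After $\lceil\log_2(\kappa/\delta)\rceil$ epochs, the gradient norm is at most $\delta D/\kappa$, and the distance to $\beta^*$ is at most $\delta D$. For large $\kappa$ and $\delta\le1/2$, the total number of exact updates is at most $\kappa^{0.97}\ln(1/\delta)$. ∎
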